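\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\USW}{\texttt{USW}\xspace}
\newcommand{\maxUSW}{\texttt{maxUSW}\xspace}
\newcommand{\maxNSW}{\texttt{maxNSW}\xspace}
\newcommand{\MMS}{\texttt{MMS}}
\newcommand{\SPOC}{\mathrm{SPOC}}
\newcommand{\Pick}{\mathrm{Pick}}

\title{A Short Proof of the $1/k$ Welfare Guarantee for\\
Dichotomous Preferences over Item Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit allocation problems in which each agent lists disjoint bundles of at most $k$ items, and her utility is a matroid rank function of the listed bundles she receives. Pyne, Viswanathan, Yang and Zick proved that a $\frac1k$ fraction of the maximum utilitarian welfare can be attained in polynomial time, by iteratively rounding an exponentially large linear program. We give an elementary proof. For $k\ge2$, it suffices to keep adding one bundle, or trading one bundle for two. A double count and one chain of submodular inequalities show that this attains a fraction $\frac{2}{k+2}\ge\frac1k$. The argument needs neither linear programming nor the basis exchange theorems used in recent analyses of such local search. The case $k=1$ is classical matroid partitioning, for which we include a short proof.

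We also give short proofs of the same authors' polynomial-time guarantees for Nash welfare and for approximately efficient EF-X allocations. The latter proof drops their assumption that all listed bundles have size exactly $k$.
\end{abstract}

\section{Introduction}
We consider agents who need certain items together. Each agent names some disjoint bundles, and a bundle is useful to her only if she receives all of it. Complete bundles may substitute for one another, according to a matroid. Pyne, Viswanathan, Yang and Zick \cite{PVYZ26} introduced this model under the name \emph{binary submodular preferences over complements}, abbreviated to binary $\SPOC_k$ when bundles have at most $k$ items. Two of their applications illustrate it.

\paragraph{Course allocation.} A seat in a lecture may be worthless without a seat in its laboratory. Among such pairs, a student can use only one in each time slot.

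\paragraph{Tasks with several resources.} A job may need a processor and a block of memory at once. Its owner counts the jobs that can run, up to some quota.

\medskip
For $k=1$, augmenting paths maximize welfare exactly. For $k\ge2$ the problem is APX-hard, and \cite{PVYZ26} obtain a $\frac1k$-approximation by polyhedral methods. How much of that machinery does the guarantee need?

\subsection{Our contribution}
Our main contribution is a short proof of the $\frac1k$-approximation theorem \cite[Theorem~3.4]{PVYZ26}, for every $k\ge1$ and with $k$ part of the input (Theorem~\ref{thm:usw}). Throughout, the lists are given explicitly and the rank functions by oracles.

The original proof solves a linear program through a separation oracle for the matroid polytope. It uses a chain of tight constraints to find a large coordinate in an extreme point, and a convex decomposition to bound the cost of rounding that coordinate. For $k\ge2$, we instead compare a local optimum with a global one. Counting items bounds the optimal bundles that overlap at least two chosen bundles. One line of submodularity, display~\eqref{eq:chain}, bounds all the others. The original proof also bounds the integrality gap of its linear program; that is not part of the theorem, and we do not reprove it.

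Independently of the main proof, we treat the other two algorithmic results of \cite{PVYZ26} for this model (see Table~\ref{tab:summary}). For Nash welfare, item prices replace a factor-revealing linear program (Theorem~\ref{thm:nash}). For EF-X, always handing out a smallest envied set accommodates bundles of unequal sizes and slightly improves the maximin share bound (Theorem~\ref{thm:efx}).

\begin{table}[t]
\centering\small
\caption{Polynomial-time guarantees proved here for binary $\SPOC_k$ agents.}
\label{tab:summary}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Objective} & \textbf{Guarantee} & \textbf{Argument}\\
\midrule
\maxUSW & $\frac{2}{k+2}\ge\frac1k$ for $k\ge2$ & Double count and submodularity\\[2pt]
 & Exact for $k=1$ & Classical augmenting paths\\[4pt]
\maxNSW & $(\alpha,\beta)$-approximation when $\alpha-1\ge k^2$ and $(\alpha-1)\beta\ge k^2$ & Item prices and AM--GM\\[4pt]
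EF-X & Complete, $\frac1{k+1}$-\maxUSW, and utility at least $\frac{\MMS_i-k+1}{k+1}$ & Smallest envied sets and pigeonhole\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related work}
Binary $\SPOC_1$ valuations are matroid rank functions, whose fair allocation is studied in \cite{BEF21,BCIZ21}. Maximizing their welfare is matroid partitioning \cite{Edm65,Knu73}, and our treatment of $k=1$ is the standard shortest path argument.

For general $k$, welfare maximization is a special case of unweighted matroid $(k+1)$-parity, so neither our local search nor its ratio is new. Hurkens and Schrijver \cite{HS89} analyze local search for set packing, and our double count is the usual one from that setting. Fujito \cite{Fuj93} obtains a $\frac23$-approximation for matroid matching. Stronger ratios follow from longer arguments: Lee, Sviridenko and Vondr\'ak \cite{LSV13} give $\frac{2}{k+1}-\varepsilon$ for fixed $k$ and $\varepsilon$, and Hajiaghayi and Mittal \cite{HM26} give roughly $\frac4k$ for large $k$ by a randomized algorithm.

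The shortest earlier route we know goes through an exchange lemma of Feldman and Ward \cite[Lemma~2.2]{FW26}, which is implicit in Singer and Thiery \cite{ST24}. After a reduction to matroid parity, that lemma and a double count give $\frac2{k+2}$ for the moves we use. The lemma assigns a set of blockers to each optimal element, by applying the Greene--Magnanti partition exchange theorem \cite{GM75} to a contracted and truncated matroid. Our proof dispenses with the reduction, the lemma and the exchange theorem. In their place it uses two telescoping sums familiar from local search for submodular objectives \cite{FNW78,LMNS10}. What we add is to apply these sums to the rank function of the constraint, grouping optimal bundles by their item conflicts alone.

Our Nash welfare algorithm is that of \cite{PVYZ26}, who adapt \cite{BV21}. Analyzing local search for Nash welfare through prices is an idea used in \cite{GHLVV23}. Trading a bundle for a minimal envied set of unassigned items comes from \cite{CKMS21}. Bu, Song and Yu \cite{BSY23} compute complete EF-X allocations for all valuations with binary marginals; the completion step we use is the one in \cite{PVYZ26}.

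\section{Preliminaries}
We write $+$ and $-$ for union and difference of sets, and omit braces around singletons. Let $N$ be a set of $n$ agents and $G$ a set of $m$ items.

A \emph{matroid rank function} is a submodular set function $r$ with $r(\emptyset)=0$, to which any one element adds $0$ or $1$. A set $I$ is \emph{independent} if $r(I)=|I|$; subsets of independent sets are independent. Put $\Delta(U,T)=r(U+T)-r(U)$. We use two basic properties \cite{Oxl11}.
\begin{description}
\item[Diminishing returns:] if $U\subseteq U'$, then $\Delta(U',T)\le\Delta(U,T)$ for every $T$.
\item[Extension:] an independent subset of $T$ can be extended inside $T$, one element at a time, to an independent set of size $r(T)$.
\end{description}

\paragraph{Preferences over complements.}
A binary $\SPOC_k$ agent $i$ has a list $\mathcal L_i$ of pairwise disjoint nonempty bundles of size at most $k$, and a matroid rank function $r_i$ on $\mathcal L_i$. Her value for $T\subseteq G$ is
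\[
v_i(T)=r_i(\{C\in\mathcal L_i: C\subseteq T\}).
\]
Algorithms receive the lists and may evaluate each $r_i$. We may assume $k\le m$.

An \emph{allocation} $X=(X_0;X_1,\dots,X_n)$ partitions $G$ into a pool $X_0$ of unassigned items and one set per agent. It is \emph{complete} if $X_0=\emptyset$. We use the following criteria.
\begin{description}
\item[Welfare:] $\USW(X)=\sum_i v_i(X_i)$, and \maxUSW is its largest value. We call $X$ $\rho$-\maxUSW if $\USW(X)\ge\rho\cdot\maxUSW$. The largest value of $(\prod_i v_i(X_i))^{1/n}$ is \maxNSW.
\item[Envy:] agent $i$ \emph{envies} a set $T$ if $v_i(T)>v_i(X_i)$. An allocation is EF-X if nobody envies a proper subset of any $X_j$ with $j\in N$.
\item[Maximin share:] $\MMS_i$ is the largest $t$ such that $G$ splits into $n$ parts, each worth at least $t$ to agent $i$.
\end{description}

\section{Approximately Optimal Allocations for Binary SPOC Agents}\label{sec:welfare}
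\paragraph{Matroid formulation.}
We use the matroid of \cite{PVYZ26}. An \emph{edge} is a pair $(i,C)$ with $C\in\mathcal L_i$; there are at most $nm$ edges. For a set $A$ of edges, let $A_i$ consist of those belonging to agent $i$, and let
\[
r(A)=\sum_{i\in N}r_i(\{C:(i,C)\in A\}).
\]
This is a matroid rank function, and from now on $\Delta$ refers to it. Two edges \emph{meet} if their bundles share an item; in particular, every edge meets itself. A \emph{packing} is an independent set of edges in which no two distinct edges meet.

A packing $A$ defines an allocation in which agent $i$ has utility $|A_i|$. Conversely, an allocation $X$ yields a packing with $|A_i|=v_i(X_i)$: take a largest independent family of $i$'s bundles inside each $X_i$. Thus \maxUSW is the size of a largest packing.

\subsection{Approximating the Utilitarian Welfare}

\begin{theorem}\label{thm:usw}
For binary $\SPOC_k$ agents, a $\frac1k$-\maxUSW allocation can be computed in time polynomial in $n$ and $m$. For $k\ge2$, Algorithm~\ref{alg:usw} does so, and its output is even $\frac2{k+2}$-\maxUSW.
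\end{theorem}

We prove the theorem for $k\ge2$ here, where $\frac2{k+2}\ge\frac1k$. The classical case $k=1$ is in Appendix~\ref{app:one}.

\begin{algorithm}[ht]
\caption{Add One, or Trade One for Two}\label{alg:usw}
\begin{algorithmic}[1]
\STATE $A\gets\emptyset$
\WHILE{some packing $A'$ has $|A'|=|A|+1$ and $|A-A'|\le1$}
\STATE $A\gets A'$
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:usw} for $k\ge2$]
The packing grows at most $m$ times, and each search tests $O(m(nm)^2)$ candidates, so the running time is polynomial.

Let $A$ be the output and $O$ a largest packing. Let $Z$ consist of the edges of $O$ that meet no edge of $A$. For $a\in A$, let $Y_a$ consist of the edges of $O$ that meet $a$ and no other edge of $A$, and put $Y=\bigcup_{a\in A}Y_a$. Every remaining edge of $O$ meets at least two edges of $A$, whereas each edge of $A$ meets at most $k$ edges of $O$. Hence
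\begin{equation}\label{eq:count}
|Y|+2\bigl(|O|-|Y|-|Z|\bigr)\le k|A|.
\end{equation}

Put $B=A+Z$. No two distinct edges of $B$ meet, and the same holds for $B-a+Y_a$, for each $a\in A$. If either set had rank above $|A|$, we could extend $A$ or $A-a$, respectively, to a packing of size $|A|+1$ inside it, and the algorithm would not have stopped. Therefore
\begin{equation}\label{eq:local}
r(B)=|A|\qquad\text{and}\qquad r(B-a+Y_a)\le r(B)\quad\text{for all }a\in A.
\end{equation}
It follows that
\begin{equation}\label{eq:chain}
|Y|+|Z|-|A|\le\Delta(B,Y)\le\sum_{a\in A}\Delta(B-a,Y_a)\le\sum_{a\in A}\Delta(B-a,a)\le\Delta(Z,A)=|A|-|Z|.
\end{equation}
The first and last steps hold because $Y+Z\subseteq O$ is independent and $r(B)=|A|$. The middle step is~\eqref{eq:local}. The second and fourth are diminishing returns. For the second, add the sets $Y_a$ to $B$ one at a time: each is added to a superset of $B-a$. For the fourth, add the edges $a\in A$ to $Z$ one at a time: each is added to a subset of $B-a$.

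By~\eqref{eq:chain}, $|Y|+2|Z|\le2|A|$. Adding this to~\eqref{eq:count} gives $2|O|\le(k+2)|A|$.
\end{proof}

\subsection{Approximating the Nash Welfare}
Following \cite{PVYZ26}, call $X$ an \emph{$(\alpha,\beta)$-approximation} if
$\alpha\bigl(\prod_{i}(v_i(X_i)+\beta)\bigr)^{1/n}\ge\maxNSW$.
The next theorem is their polynomial-time guarantee. We write $u_j=|A_j|$ for agent $j$'s utility in the current packing.

\begin{theorem}\label{thm:nash}
For binary $\SPOC_k$ agents, Algorithm~\ref{alg:nash} runs in polynomial time. Its output is an $(\alpha,\beta)$-approximation whenever $\alpha-1\ge k^2$ and $(\alpha-1)\beta\ge k^2$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Take from Much Richer Agents}\label{alg:nash}
\begin{algorithmic}[1]
\STATE $A\gets\emptyset$
\WHILE{some agent $i$ has an edge $e\notin A$ such that $A+e$ is independent and every edge of $A$ meeting $e$ belongs to an agent $j$ with $u_j>k(u_i+1)$}
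\STATE Delete from $A$ the edges meeting $e$, and add $e$
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Consider the potential $\sum_j\frac1{u_j+1}$, which lies in $[0,n]$. Suppose an agent of utility $u$ gains an edge and each other agent $j$ loses $d_j$ edges, so that $\sum_jd_j\le k$. If $d_j>0$, then $u_j+1\ge k(u+1)+2$ and $u_j+1-d_j\ge u+2$. The potential therefore drops by
\[
\frac1{(u+1)(u+2)}-\sum_j\frac{d_j}{(u_j+1)(u_j+1-d_j)}
\ge\frac1{u+2}\left(\frac1{u+1}-\frac{k}{k(u+1)+2}\right)=\Omega(m^{-4}).
\]
So there are $O(nm^4)$ iterations.

At termination, price each item held by agent $j$ at $\frac1{ku_j}$, and each unassigned item at $0$. Let $O$ be a packing attaining \maxNSW, and let $p_i$ be the total price of the items in $O_i$. Each agent's holdings cost at most $1$, so $\sum_ip_i\le n$.

By extension, at least $|O_i|-u_i$ edges $e\in O_i-A$ make $A+e$ independent. As the algorithm has stopped, each of them contains an item held by some $j$ with $u_j\le k(u_i+1)$. That item costs at least $\frac1{k^2(u_i+1)}$. Thus
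\[
|O_i|\le u_i+k^2(u_i+1)p_i\le(u_i+\beta)\bigl(1+(\alpha-1)p_i\bigr).
\]
The numbers $1+(\alpha-1)p_i$ have arithmetic mean at most $\alpha$, and hence geometric mean at most $\alpha$. Taking geometric means over $i$ finishes the proof.
\end{proof}

\section{Fair and Approximately Efficient Allocations for Binary SPOC Agents}
When all listed bundles have size exactly $k$, \cite[Section~4]{PVYZ26} compute a complete $\frac1{k+1}$-\maxUSW EF-X allocation with $v_i(X_i)\ge\frac{\MMS_i-k}{k+1+1/n}$. The following theorem implies theirs, and allows any sizes up to $k$.

\begin{theorem}\label{thm:efx}
For binary $\SPOC_k$ agents, one can compute in polynomial time a complete $\frac1{k+1}$-\maxUSW EF-X allocation $X$ with $v_i(X_i)\ge\frac{\MMS_i-k+1}{k+1}$ for every $i\in N$.
\end{theorem}

Since the bundles in $\mathcal L_i$ are disjoint, one item changes $v_i$ by at most $1$. Consequently, for every allocation $X$ and every $T\subseteq G$,
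\begin{equation}\label{eq:pool}
v_i(T)\le v_i(X_0)+|T-X_0|.
\end{equation}

If someone envies $T$, let $\Pick(T)$ be a pair $(i,P)$ such that $P\subseteq T$, agent $i$ envies $P$, and $|P|$ is smallest among all such pairs. For an agent $j$ who envies $T$, a smallest envied subset is a union of $v_j(X_j)+1$ independent bundles in $T$ of least total size. The matroid greedy algorithm \cite{Oxl11} finds it, so $\Pick$ takes polynomial time. Nobody envies a proper subset of $P$, and
\begin{equation}\label{eq:pick}
|P|\le k\,(v_j(X_j)+1)\quad\text{for every agent $j$ who envies $T$.}
\end{equation}

\begin{algorithm}[ht]
\caption{Smallest Envied Sets}\label{alg:efx}
\begin{algorithmic}[1]
\STATE $X\gets(G;\emptyset,\dots,\emptyset)$
\WHILE{some agent envies $X_0$}
\STATE $(i,P)\gets\Pick(X_0)$
\STATE $X_0\gets X_0-P+X_i$, and then $X_i\gets P$
\ENDWHILE
\RETURN $X$
\end{algorithmic}
\end{algorithm}

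\begin{lemma}\label{lem:partial}
Algorithm~\ref{alg:efx} stops within $m$ iterations. Its output has every property in Theorem~\ref{thm:efx}, except possibly completeness.
\end{lemma}
\begin{proof}
Each iteration raises one utility and leaves the others unchanged. Hence there are at most $m$ iterations, and a set that nobody envies stays unenvied. This gives EF-X. Applying~\eqref{eq:pick} to the recipient shows that $|X_i|\le k\,v_i(X_i)$ at all times. Let $X^*$ maximize \USW. Nobody envies the final pool, so~\eqref{eq:pool} gives
\[
\USW(X^*)\le\sum_{i\in N}v_i(X_0)+|G-X_0|\le(k+1)\,\USW(X).
\]

Now fix $i$, consider the first moment at which she does not envy the pool, and let $s$ be her utility then. By~\eqref{eq:pick}, every set handed out so far has at most $k(s+1)$ items, and her own has at most $ks$. Thus fewer than $nk(s+1)$ items are assigned. Some part $T$ of her maximin partition therefore has at most $k(s+1)-1$ assigned items. By~\eqref{eq:pool}, $\MMS_i\le v_i(T)\le(k+1)s+k-1$. Her final utility is at least $s$.
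\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efx}]
By Lemma~\ref{lem:partial}, it suffices to empty the pool while preserving EF-X and lowering no utility. Take $g\in X_0$. If there is an agent $j$ such that nobody envies $X_j+g$, give $g$ to $j$.

Otherwise, let $(f(j),P_j)=\Pick(X_j+g)$ for each $j\in N$. Since $g$ adds at most $1$ to any value, agent $f(j)$ likes $X_j$ at least as much as her own set. Choose a cycle of $f$, possibly a fixed point, and an agent $j_0$ on it. Give $P_{j_0}$ to $f(j_0)$, give $X_j$ to $f(j)$ for every other $j$ on the cycle, and leave the rest of $X_{j_0}+g$ in the pool. No utility falls and one rises. The only new set is $P_{j_0}$, whose proper subsets are unenvied, so EF-X persists.

Steps of the second kind raise \USW, so they occur at most $m$ times. Steps of the first kind shrink the pool, so at most $m$ occur in a row.
\end{proof}

\section{Conclusions and Future Work}
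For $k\ge2$, the $\frac1k$ welfare guarantee for binary $\SPOC_k$ agents follows from counting items and from diminishing returns. Larger trades are known to give better ratios \cite{LSV13}. It would be interesting to know whether a chain like~\eqref{eq:chain} yields an equally short analysis for them.

\begin{thebibliography}{GHLVV23}
\small
\bibitem[BCIZ21]{BCIZ21} N.~Benabbou, M.~Chakraborty, A.~Igarashi, and Y.~Zick. Finding fair and efficient allocations for matroid rank valuations. \emph{ACM Transactions on Economics and Computation}, 9(4), 2021.

\bibitem[BEF21]{BEF21} M.~Babaioff, T.~Ezra, and U.~Feige. Fair and truthful mechanisms for dichotomous valuations. In \emph{AAAI}, 2021.

\bibitem[BSY23]{BSY23} X.~Bu, J.~Song, and Z.~Yu. EFX allocations exist for binary valuations. arXiv:2308.05503, 2023.

\bibitem[BV21]{BV21} S.~Barman and P.~Verma. Approximating Nash social welfare under binary XOS and binary subadditive valuations. In \emph{WINE}, 2021.

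\bibitem[CKMS21]{CKMS21} B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa. A little charity guarantees almost envy-freeness. \emph{SIAM Journal on Computing}, 50(4), 2021.

\bibitem[Edm65]{Edm65} J.~Edmonds. Minimum partition of a matroid into independent subsets. \emph{Journal of Research of the National Bureau of Standards}, 69B, 1965.

\bibitem[FNW78]{FNW78} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Mathematical Programming Study}, 8, 1978.

\bibitem[Fuj93]{Fuj93} T.~Fujito. A 2/3-approximation of the matroid matching problem. In \emph{ISAAC}, 1993.

\bibitem[FW26]{FW26} M.~Feldman and J.~Ward. Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy. arXiv:2602.08473, 2026.

\bibitem[GHLVV23]{GHLVV23} J.~Garg, E.~Husi\'c, W.~Li, L.~A. V\'egh, and J.~Vondr\'ak. Approximating Nash social welfare by matching and local search. In \emph{STOC}, 2023.

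\bibitem[GM75]{GM75} C.~Greene and T.~L. Magnanti. Some abstract pivot algorithms. \emph{SIAM Journal on Applied Mathematics}, 29(3), 1975.

\bibitem[HM26]{HM26} M.~Hajiaghayi and D.~Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.

\bibitem[HS89]{HS89} C.~A.~J. Hurkens and A.~Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. \emph{SIAM Journal on Discrete Mathematics}, 2(1), 1989.

\bibitem[Knu73]{Knu73} D.~E. Knuth. Matroid partitioning. Technical report, Stanford University, 1973.

\bibitem[LMNS10]{LMNS10} J.~Lee, V.~S. Mirrokni, V.~Nagarajan, and M.~Sviridenko. Maximizing nonmonotone submodular functions under matroid or knapsack constraints. \emph{SIAM Journal on Discrete Mathematics}, 23(4), 2010.

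\bibitem[LSV13]{LSV13} J.~Lee, M.~Sviridenko, and J.~Vondr\'ak. Matroid matching: The power of local search. \emph{SIAM Journal on Computing}, 42(1), 2013.

\bibitem[Oxl11]{Oxl11} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.

\bibitem[PVYZ26]{PVYZ26} S.~Pyne, V.~Viswanathan, W.~Yang, and Y.~Zick. Fair allocation with dichotomous preferences over item complements. arXiv:2610.15801, 2026.

\bibitem[ST24]{ST24} N.~Singer and T.~Thiery. Better approximation for weighted $k$-matroid intersection. arXiv:2411.19366, 2024.
\end{thebibliography}

\appendix
\section{Missing Proof from Section~\ref{sec:welfare}}\label{app:one}
For $k=1$, each edge has a single item and we must find a largest packing. We recall the matroid partitioning argument \cite{Edm65,Knu73}. It uses one more basic fact \cite{Oxl11}. If $I$ is independent and $I+e$ is not, then $I+e$ contains exactly one circuit (minimal dependent set), denoted $C(I,e)$. Deleting any element of this circuit from $I+e$ restores independence.

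\begin{proof}[Proof of Theorem~\ref{thm:usw} for $k=1$]
Given a packing $A$, build a directed graph on $G$ as follows. For each edge $e\notin A$, with item $g$, call $g$ a \emph{target} if $A+e$ is independent. Otherwise draw an arc from $g$ to the item of every edge in $C(A,e)-e$. Let $R$ consist of the unassigned items and all items reachable from them.

\emph{Case 1: $R$ contains no target.} Let $A_R$ consist of the edges of $A$ whose items lie in $R$. Every other edge $e$ with its item in $R$ has $C(A,e)\subseteq A_R+e$. So the edges with items in $R$ have rank $|A_R|$, and a packing contains at most $|A_R|$ of them. The items outside $R$ are all assigned, so there are only $|A|-|A_R|$ of them. Hence $A$ is a largest packing.

\emph{Case 2: $R$ contains a target.} Take a shortest path $g_0,\dots,g_s$ from the unassigned items to the targets, and let $e$ be an edge that makes $g_s$ a target. If $s=0$, then $A+e$ is a larger packing. Otherwise let $a\in A$ be the edge with item $g_s$, and pass to the packing $A'=A-a+e$, which assigns the same items.

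Let $e_j$ be an edge that produced the arc $g_j\to g_{j+1}$. For $j\le s-2$, the circuit $C(A,e_j)$ avoids $a$, since the path is shortest; so that arc is still present for $A'$. The circuit $C(A,e_{s-1})$ contains $a$, and is the only circuit in $(A+e)+e_{s-1}$. Thus $A'+e_{s-1}$ is independent, and $g_{s-1}$ is a target for $A'$. The distance to the targets has decreased, so the packing grows after at most $m$ replacements.

Starting from $A=\emptyset$, we reach Case~1 within $O(m^2)$ steps, each taking polynomial time.
\end{proof}
\end{document}
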